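\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\title{A short proof of the posterior error estimates\\
for reduced basis Bayesian inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Chen and Ghattas that bounds the
Kullback--Leibler divergence between a high-fidelity posterior and its reduced
basis approximations. The approximate posterior is written as a reweighting of
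the high-fidelity one, and the inequality $\log x\le x-1$ is applied once. No
perturbation estimate for the normalization constants is needed. The resulting
bound is of second order in the error of the potential, and the original
first-order bound follows from it by the triangle inequality. We also derive the
residual form of the theorem from first principles, without the high-fidelity
adjoint solution. For the goal-oriented approximation this gives smaller
constants, which do not involve the continuity constant of the PDE.
\end{abstract}

\section{Introduction}

In a Bayesian inverse problem governed by a partial differential equation (PDE),
every evaluation of the potential, i.e., the negative log-likelihood, costs a PDE
solve. Sampling methods therefore often work with a reduced model, and so target
a perturbed posterior. An estimate for this perturbation has to meet two
requirements. First, it should measure the model error under the posterior, since
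an adaptively trained model may be inaccurate where the posterior has little
mass. Second, it should be free of normalization constants, which can rarely be
computed.

The stability of posteriors has been studied from several directions.
Convergence under approximation of the forward model was established in
Kullback--Leibler (KL) divergence in \cite{MarzoukXiu09,YanZhang17} and in
Hellinger distance in \cite{Stuart10}. Local Lipschitz estimates in
prior-weighted norms, which depend on the normalization constants, were developed
in \cite{Sprungk20,CvetkovicLie25}. A posterior-weighted estimate for Gaussian
process surrogates was obtained in \cite{VillaniEtAl24}, assuming a bound on the
ratio of these constants. For their Stein variational reduced basis method, Chen
and Ghattas proved an estimate that meets both requirements
\cite[Theorem~5.6]{ChenGhattas20}, together with a version in terms of PDE
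residuals \cite[Corollary~5.8]{ChenGhattas20}. Their proof of the theorem combines
three estimates: for the mean error of the potential, for the difference of the
normalization constants, and for the logarithm of their ratio. The residual
version rests on three further lemmas.

In this note, we replace the three estimates by one scalar inequality and take
absolute values only at the end. This preserves a cancellation, so the shorter
argument also proves a stronger bound. The original proof is already elementary,
and it too starts from the ratio of the densities and linearizes a logarithm.
What we remove is the perturbation analysis of the normalization constants, which
makes up most of it. The tools are classical. The formula we use for the KL
divergence is the one behind the Gibbs variational principle, and our upper bound
is the I-divergence of unnormalized densities \cite{Csiszar91,StummerVajda10},
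whose integrand is also used for Monte Carlo estimation \cite{Schulman20}. For
the residual version we expand the potential at the reduced state rather than at
the high-fidelity state. This device comes from reduced basis optimization
\cite{QianEtAl17,KeilEtAl21}, and it makes the high-fidelity adjoint problem and
the error estimate for the adjoint unnecessary.

Sections~\ref{sec:Bayes} and~\ref{sec:reduction} fix the notation for the inverse
problem and its approximations. Section~\ref{sec:estimates} contains the proofs,
with the main result in Theorem~\ref{thm:KL}, and Section~\ref{sec:conclusion}
closes with some comments on scope.

\section{Bayesian inversion}
\label{sec:Bayes}

We adopt the setting of \cite{ChenGhattas20}. The parameter
$\theta\in\Theta\subset\bR^d$ has prior density $p_0$ and determines a state in a
real Hilbert space $V$. The state is observed through
$\cO=(o_1,\dots,o_s)$, with $o_i\in V'$, under additive centered Gaussian noise
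with positive definite covariance $\Gamma$. For data $y\in\bR^s$, the potential at
a state $v$ and its derivative in a direction $w$ are
\begin{equation}\label{eq:potential}
\eta_y(v)=\tfrac12(y-\cO(v))^T\Gamma^{-1}(y-\cO(v)),\qquad
\nabla_u\eta_y|_v(w)=-(y-\cO(v))^T\Gamma^{-1}\cO(w).
\end{equation}
A measurable potential $\eta:\Theta\to\bR$ defines a posterior with density
\begin{equation}\label{eq:Bayes}
p(\theta)=\frac1Z\exp(-\eta(\theta))\,p_0(\theta),\qquad
Z=\int_\Theta\exp(-\eta(\theta))\,p_0(\theta)\,d\theta,
\end{equation}
provided that $Z<\infty$. For two such posteriors $\mu_1,\mu_2$ with densities
$p_1,p_2$, the KL divergence is
$\KL(\mu_1|\mu_2)=\bE_{\mu_1}[\log(p_1/p_2)]\in[0,\infty]$.

\section{Model reduction}
\label{sec:reduction}

\subsection{High-fidelity and reduced basis approximations}

The PDE is given by a bilinear form $A(\cdot,\cdot;\theta)$ and a linear form
$F(\cdot;\theta)$ on $V$. We usually omit the argument $\theta$. Let
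$V_h\subset V$ be a finite-dimensional high-fidelity space, and let
$V_r,W_r\subset V_h$ be reduced basis spaces. The states $u_h\in V_h$ and
$u_r\in V_r$ solve
\begin{equation}\label{eq:states}
A(u_h,v)=F(v)\quad\forall v\in V_h,\qquad
A(u_r,v)=F(v)\quad\forall v\in V_r.
\end{equation}
They define the potentials $\eta_y^h=\eta_y(u_h)$ and $\eta_y^r=\eta_y(u_r)$ as
functions of $\theta$.

\subsection{Goal-oriented approximations}

The reduced adjoint $\psi_r\in W_r$ solves
$A(v,\psi_r)=-\nabla_u\eta_y|_{u_r}(v)$ for all $v\in W_r$. The state and adjoint
residuals are
\begin{equation}\label{eq:residuals}
R_u(v)=A(u_r,v)-F(v),\qquad
R_\psi(v)=A(v,\psi_r)+\nabla_u\eta_y|_{u_r}(v),\qquad v\in V_h.
\end{equation}
We write $\|R_u\|$ and $\|R_\psi\|$ for their dual norms on
$(V_h,\|\cdot\|_V)$. All bounds below remain valid with the larger dual norms on
$V$. Adding the dual-weighted residual \cite{BeckerRannacher01} to $\eta_y^r$
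gives the corrected potential
\begin{equation}\label{eq:corrected}
\eta_y^\Delta=\eta_y^r+R_u(\psi_r).
\end{equation}
The errors of the two reduced potentials are denoted by
\begin{equation}\label{eq:errors}
e_r^\eta=\eta_y^h-\eta_y^r,\qquad e_r^\Delta=\eta_y^h-\eta_y^\Delta.
\end{equation}

\section{Error estimates}
\label{sec:estimates}

We treat first the potential and then the posterior. The proof of
Theorem~\ref{thm:KL} uses only the definitions. Lemma~\ref{lem:potential} is
needed only for the residual version, Corollary~\ref{cor:residual}.

\subsection{Well-posedness}

\begin{assumption}\label{ass:AF}
The forms $A$ and $F$ are measurable in $\theta$. For each $\theta\in\Theta$ we
have $F\in V'$, and there are $0<\alpha(\theta)\le\gamma(\theta)$ with
\begin{equation}
\alpha\|v\|_V^2\le A(v,v),\qquad A(w,v)\le\gamma\|w\|_V\|v\|_V
\qquad\forall v,w\in V.
\end{equation}
\end{assumption}

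This is \cite[Assumption~5.1]{ChenGhattas20} with differentiability in $\theta$
weakened to measurability. By coercivity, the finite-dimensional systems for
$u_h$, $u_r$, and $\psi_r$ are invertible, and by Cramer's rule their solutions are
measurable in $\theta$. Where $\alpha$ and $\gamma$ appear under an expectation,
they are understood to be measurable as well.

\subsection{Error estimates for the potential}

With $\|\cO\|_{V'}^2=\sum_{i=1}^s\|o_i\|_{V'}^2$, set
\begin{equation}
C_u=\|F\|_{V'}/\alpha,\qquad
C_y=\|\Gamma^{-1}\|_2\|\cO\|_{V'}\|y\|_2,\qquad
C_\cO=\|\Gamma^{-1}\|_2\|\cO\|_{V'}^2.
\end{equation}
The first of the following bounds is the one obtained in \cite{ChenGhattas20}.
The second is the counterpart of the estimate for corrected quadratic objectives
in \cite[Proposition~2.5(ii)]{KeilEtAl21}. We obtain both from one identity.

\begin{lemma}\label{lem:potential}
Under Assumption~\ref{ass:AF}, at every $\theta\in\Theta$,
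\begin{equation}\label{eq:b}
|e_r^\eta|\le b_r^\eta:=\frac{C_y+C_\cO C_u}{\alpha}\|R_u\|,\qquad
|e_r^\Delta|\le b_r^\Delta:=\frac{1}{\alpha}\|R_u\|\|R_\psi\|
+\frac{C_\cO}{2\alpha^2}\|R_u\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $w=u_h-u_r$ and $m=(u_h+u_r)/2$. By \eqref{eq:states}, $R_u(v)=-A(w,v)$ on
$V_h$, and the choice $v=w$ gives $\|w\|_V\le\|R_u\|/\alpha$. Testing each equation
in \eqref{eq:states} with its own solution gives $\|u_h\|_V,\|u_r\|_V\le C_u$,
hence $\|m\|_V\le C_u$. Since $\eta_y$ is quadratic,
\begin{equation}\label{eq:midpoint}
e_r^\eta=\nabla_u\eta_y|_m(w)
=\nabla_u\eta_y|_{u_r}(w)+\tfrac12\cO(w)^T\Gamma^{-1}\cO(w).
\end{equation}
By \eqref{eq:potential}, the middle expression has absolute value at most
$(C_y+C_\cO C_u)\|w\|_V\le b_r^\eta$. Subtracting $R_u(\psi_r)=-A(w,\psi_r)$ from
\eqref{eq:midpoint} yields
\begin{equation}
e_r^\Delta=R_\psi(w)+\tfrac12\cO(w)^T\Gamma^{-1}\cO(w),
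\end{equation}
so that
$|e_r^\Delta|\le\|R_\psi\|\|w\|_V+\tfrac12C_\cO\|w\|_V^2\le b_r^\Delta$.
\end{proof}

\subsection{Error estimates for the posterior}

Let $\mu_y^h$, $\mu_y^r$, and $\mu_y^\Delta$ be the posteriors \eqref{eq:Bayes}
for $\eta_y^h$, $\eta_y^r$, and $\eta_y^\Delta$. The first two exist because their
potentials are nonnegative. As in \cite{ChenGhattas20}, statements about
$\mu_y^\Delta$ presuppose its existence; see Remark~\ref{rem:existence}. We write
$p_y^h$ for the density of $\mu_y^h$ and $\bE$ for expectation under $\mu_y^h$,
and set
\begin{equation}\label{eq:phi}
\varphi(t)=\exp(t)-1-t=\sum_{k\ge2}\frac{t^k}{k!}\ \ge0,\qquad t\in\bR.
\end{equation}
The inequality between the outer terms of \eqref{eq:main} is
\cite[Theorem~5.6]{ChenGhattas20}. No smallness or integrability of the error is
assumed, and the value $+\infty$ is allowed.

\begin{theorem}\label{thm:KL}
Under Assumption~\ref{ass:AF}, for $(\mu,e)=(\mu_y^r,e_r^\eta)$ and for
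$(\mu,e)=(\mu_y^\Delta,e_r^\Delta)$,
\begin{equation}\label{eq:main}
\KL(\mu_y^h|\mu)\ \le\ \bE[\varphi(e)]\ \le\ \bE[|e|]+\bE[|\exp(e)-1|].
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:Bayes} and \eqref{eq:errors}, the density of $\mu$ is proportional to
$\exp(e)\,p_y^h$, so it equals $\exp(e)\,p_y^h/\bE[\exp(e)]$. In particular
$\exp(e)$ is integrable, so $\bE[e]$ exists in $[-\infty,\infty)$. By
$\log x\le x-1$,
\begin{equation}\label{eq:line}
\KL(\mu_y^h|\mu)=\log\bE[\exp(e)]-\bE[e]\ \le\ \bE[\exp(e)-1-e].
\end{equation}
The second inequality in \eqref{eq:main} is the triangle inequality.
\end{proof}

\begin{remark}\label{rem:existence}
The normalization constant of $\eta_y^\Delta$ is that of $\eta_y^h$ multiplied by
$\bE[\exp(e_r^\Delta)]$. Hence $\mu_y^\Delta$ exists whenever the right-hand side
of \eqref{eq:main} is finite.
\end{remark}

\begin{remark}\label{rem:order}
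If $|e|\le1$, the series \eqref{eq:phi} gives $\varphi(e)\le\varphi(1)e^2$, and
therefore
\begin{equation}
\KL(\mu_y^h|\mu)\le\tfrac34\,\bE[e^2].
\end{equation}
The corresponding bound in \cite[Remark~5.7]{ChenGhattas20} is $3\,\bE[|e|]$.
The second-order behavior of the KL divergence is itself well known; see
\cite{YanZhang17,Dehaene19} and, for a bound by the oscillation of the
perturbation, \cite[Lemma~3.1]{LinSmithZhao26}.
\end{remark}

\begin{remark}\label{rem:optimal}
The proof applies to any two posteriors with a common prior, and in that
generality $\varphi$ cannot be improved. Suppose that $g(0)=0$ and that
$\KL(\mu_y^h|\mu)\le\bE[g(e)]$ for every bounded measurable $e$, where $\mu$ has
potential $\eta_y^h-e$. Take $e=t$ on a set of $\mu_y^h$-measure $\varepsilon$ and
$e=0$ elsewhere. The equality in \eqref{eq:line} gives
$\log(1+\varepsilon(\exp(t)-1))-\varepsilon t\le\varepsilon g(t)$. Dividing by
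$\varepsilon$ and letting $\varepsilon\to0$, we find $\varphi(t)\le g(t)$.
\end{remark}

Inserting Lemma~\ref{lem:potential} into Theorem~\ref{thm:KL} gives the residual
version.

\begin{corollary}\label{cor:residual}
Under Assumption~\ref{ass:AF}, for $(\mu,b)=(\mu_y^r,b_r^\eta)$ and for
$(\mu,b)=(\mu_y^\Delta,b_r^\Delta)$, and for any measurable $B\ge b$,
\begin{equation}\label{eq:residual-bound}
\KL(\mu_y^h|\mu)\ \le\ \bE[\varphi(b)]\ \le\ \bE[B]+\bE[|\exp(B)-1|].
\end{equation}
\end{corollary}

\begin{proof}
The series \eqref{eq:phi} has nonnegative coefficients, so $|e|\le b\le B$ implies
$\varphi(e)\le\varphi(b)\le\exp(B)-1$. Now apply the first inequality in
\eqref{eq:main}.
\end{proof}

The two estimates of \cite[Corollary~5.8]{ChenGhattas20} are the outer inequality
in \eqref{eq:residual-bound}, with $B=b_r^\eta$ for $\mu_y^r$ and with
\begin{equation}
B=\frac{\gamma}{\alpha^2}\|R_u\|\|R_\psi\|
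+\frac{(2\gamma+\alpha)C_\cO}{2\alpha^3}\|R_u\|^2
\end{equation}
for $\mu_y^\Delta$. The latter choice is admissible because its two terms are
those of $b_r^\Delta$ multiplied by $\gamma/\alpha\ge1$ and by
$1+2\gamma/\alpha\ge3$, respectively.

\section{Conclusion}
\label{sec:conclusion}

We proved the posterior error estimate of Chen and Ghattas, for both the plain
and the corrected reduced potential, by the single computation \eqref{eq:line}.
Its residual version needed in addition only coercivity and the identity
\eqref{eq:midpoint}. Compared with the original argument, we dispensed with
(i) the estimate for the difference of the normalization constants, (ii) the
high-fidelity adjoint problem, and (iii) the error estimate for the reduced
adjoint. The resulting bounds are never larger than the original ones and are of
second order for small errors.

Two points bear on further work. (i) Exchanging the two posteriors in
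\eqref{eq:line} gives
$\KL(\mu|\mu_y^h)\le\bE_\mu[\varphi(-e)]\le\bE_\mu[\varphi(b)]$. This bound
involves no high-fidelity solution, but evaluating it on Stein variational
particles would introduce a quadrature error that remains to be controlled.
(ii) The estimates in \cite{ChenGhattas20} for the gradient of the potential and
for the particles are separate results, which are neither used nor reproved here.

\end{document}
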